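\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cR{\mathcal{R}}
\def\R{\mathbb{R}}
\def\bF{\mathbf{F}}
\def\bK{\mathbf{K}}
\def\bW{\mathbf{W}}
\def\rank{\mathrm{rank}}
\def\df{\mathrm{def}}

\title{How Far Partial Sum Rates Determine the Communication Rate Region of Secret Key Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multiterminal source model, the communication rate region consists of the vectors of individual public communication rates with which a secret key (SK) of maximal rate can be generated. Mukherjee and Kashyap proposed approaching this region through bounds on partial sum rates, as in Slepian--Wolf coding. We determine how far this approach can go. For pairwise independent network (PIN) models on hypergraphs with edges of size at most $t$, the best possible partial sum-rate bounds, taken together, determine the region to within a factor of $\max\{2,t-1\}$, and no smaller factor works for all such models. For PIN models on graphs, allowing weighted sums with weights in $\{0,\ldots,L\}$ brings the worst-case factor down from $2$ to $1+(1+o(1))/\log_2 L$ as $L\to\infty$. An exact description for graphs with $m$ terminals takes integer weights of size $2^{\Theta(m)}$ in the worst case. In fact, every rational covering polyhedron is, up to scaling, a section of the rate region of some graph. Over general sources, the factor is unbounded for every $L$, even with two terminals.
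\end{abstract}

\section{Introduction}\label{sec:intro}

In the source model of Csisz\'ar and Narayan \cite{CN04}, $m$ terminals with correlated observations talk over a public channel in order to agree on a secret key (SK). The largest possible key rate is the \emph{SK capacity}. Building on the two-terminal work of Tyagi \cite{Tyagi13}, Mukherjee and Kashyap \cite{MK14} gave a lower bound on the total rate of communication needed to attain it. They evaluated the linear version of their bound for the pairwise independent network (PIN) model \cite{NN10} on a complete graph. As the next step, they proposed bounding the \emph{partial sum rates}, that is, the total rates of subsets of terminals, with a view to describing the whole communication rate region in analogy with the Slepian--Wolf region \cite[Section~V]{MK14}. This paper is concerned with how much of the region such bounds can capture.

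The total rate is now well understood for PIN models. After the partial results of \cite{MKS16}, it was determined for all graphs by Chan, Mukherjee, Kashyap and Zhou \cite{CMKZ17}, and for all hypergraphs by Chan \cite{Chan19}. Chan also gave an outer bound on the individual rates in terms of an auxiliary random variable. For two terminals, individual rates were studied by Liu, Cuff and Verd\'u \cite{LCV17}. The work closest to our question is \cite{CMKZ17}, which derives explicit partial sum-rate bounds. These give the entire region for PIN models on trees \cite{CMKZ17} and on minimally connected hypergraphs \cite{ZC18}. They can be loose for graphs with cycles, but this leaves open whether better partial sum-rate bounds would give the region.

We therefore impose the \emph{best possible} bound on every partial sum, and ask by what factor a rate vector obeying all these bounds must be multiplied to become achievable. For PIN models on hypergraphs with edges of size at most $t$, we show that the supremum of this factor is exactly $\max\{2,t-1\}$. For graphs, then, partial sums do not describe the region, but they are never off by more than a factor of $2$, however many terminals there are. For general sources there is no such guarantee, even with two terminals.

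It is natural to try to close the gap by giving the terminals integer weights between $0$ and $L$. For PIN models on graphs, we show that the worst-case factor is then $1+(1+o(1))/\log_2 L$. Equivalently, weights up to $2^{(1+o(1))/\epsilon}$ are necessary and sufficient for accuracy $1+\epsilon$ on all graphs. Finally, we show that every polyhedron $\{p\ge0: Cp\ge c\}$ with non-negative integer data can be obtained, up to scaling, from the region of some graph by fixing the rates of some terminals. The upper bounds on the factors hold against arbitrary interactive protocols, with no assumption of linearity.

Section~\ref{sec:prelim} sets up the model and the tools we take from earlier work. Section~\ref{sec:partial} treats partial sum rates, and Section~\ref{sec:weighted} treats weighted sum rates. The universality result is proved in Section~\ref{sec:univ}, and Section~\ref{sec:conc} lists some open questions.

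\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$. We write $[j]=\{1,\ldots,j\}$, $s^+=\max\{s,0\}$, and $z(B)=\sum_{i\in B}z_i$ for a vector $z$. Vectors are compared coordinatewise.

Let $\cM=[m]$, $m\ge2$, be the set of terminals. Terminal $i$ observes the component $X_i^n$ of $n$ i.i.d.\ copies of a finite-valued source $X_\cM=(X_1,\ldots,X_m)$. An \emph{interactive communication} is a sequence $\bF=(F_1,\ldots,F_r)$ in which each $F_k$ is a function of its sender's observation and of $F_1,\ldots,F_{k-1}$. The order of the senders is fixed in advance, and $r$ is arbitrary. Let $\cF_i$ be the range of the tuple of all transmissions of terminal $i$.

We denote the SK capacity by $\kappa$; it is written $\mathbf{I}(X_\cM)$ in \cite{MK14}. We use the following result of \cite{CN04}. If $\rho(B)\ge H(X_B|X_{B^c})$ for all $B\subsetneq\cM$, then communication at rates arbitrarily close to $\rho_1,\ldots,\rho_m$ yields an SK of rate arbitrarily close to $H(X_\cM)-\rho(\cM)$. The maximum of this difference is $\kappa$.

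\begin{definition}\label{def:region}
A vector $R\in\R_+^m$ is \emph{achievable} if, for every $\epsilon>0$ and all large $n$, there exist an interactive communication $\bF$ and a function $\bK$ of $X_\cM^n$ with the following properties: (i)~$\frac1n\log|\cF_i|\le R_i+\epsilon$ for all $i$; (ii)~with probability at least $1-\epsilon$, every terminal $i$ recovers $\bK$ from $(X_i^n,\bF)$; (iii)~$I(\bK;\bF)\le\epsilon$ and $\frac1nH(\bK)\ge\kappa-\epsilon$. The set $\cR$ of achievable vectors is the \emph{communication rate region}.
\end{definition}

For $a\in\R_+^m$, let $g(a)=\inf_{R\in\cR}a\cdot R$. For $B\subseteq\cM$, let $f(B)=\inf_{R\in\cR}R(B)$. Thus $R(B)\ge f(B)$ is the strongest valid partial sum-rate bound for $B$.

\begin{definition}\label{def:gap}
For an integer $L\ge1$, let
$$
\cQ_L=\bigl\{R\in\R_+^m:\ a\cdot R\ge g(a)\ \text{ for all } a\in\{0,1,\ldots,L\}^m\bigr\}.
$$
The \emph{gap} of the source at weight $L$ is $\alpha_L=\inf\{\alpha\ge1:\ \alpha\cQ_L\subseteq\cR\}$.
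\end{definition}

Clearly $\cR\subseteq\cQ_L$, and $\cQ_1$ is the tightest outer bound of Slepian--Wolf form.

In converse arguments, we fix $R\in\cR$ and let $\epsilon\to0$ slowly as $n\to\infty$. Put $\bW=(\bK,\bF)$, and let $n\rho_i$ be the sum of $H(F_k|F_1,\ldots,F_{k-1})$ over the transmissions of terminal $i$. Then $\rho_i\le R_i+o(1)$ and $n\rho(\cM)=H(\bF)$. The chain rule and Fano's inequality give
\begin{equation}
H(\bW|X_{B^c}^n)\le n\rho(B)+o(n)\quad(B\subsetneq\cM),\qquad H(\bW)-n\rho(\cM)\ge n\kappa-o(n). \label{eq:fano}
\end{equation}

A \emph{PIN model} is defined on a connected hypergraph $(\cM,\cE)$, where $\cE$ is a multiset of edges, each of size at least $2$. Every edge carries an independent uniform bit, and $X_i$ consists of the bits on the edges containing $i$. Let $\cE[B]$ denote the edges contained in $B$, and let $\cE_S$ denote the edges meeting $S$. We write $\cE_v$ for $\cE_{\{v\}}$. Call $(x,\rho)\in[0,1]^\cE\times\R^m$ a \emph{feasible pair} if
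\begin{equation}
\rho(\cM)=x(\cE)-\kappa,\qquad \rho(B)\ge x(\cE[B])\quad(B\subsetneq\cM). \label{eq:feas}
\end{equation}
In particular, $\rho\ge0$. Given the equality in \eqref{eq:feas}, the inequalities are equivalent, by taking complements, to
\begin{equation}
\rho(S)\le x(\cE_S)-\kappa\qquad(\emptyset\ne S\subseteq\cM). \label{eq:feas2}
\end{equation}
These constraints come from Chan's linear program for the total rate \cite[Corollary~2]{Chan19}. The next lemma is a direct adaptation of his result. We include a proof because \cite{Chan19} asserts tightness only for the total rate.

\begin{lemma}\label{lem:lp}
In a PIN model, $R\in\cR$ iff $R\ge\rho$ for some feasible pair $(x,\rho)$.
\end{lemma}
\begin{IEEEproof}
Suppose that $(x,\rho)$ satisfies the inequalities in \eqref{eq:feas}. Keep only a fraction $x_e$ of the bits on each edge $e$, approximating $x_e$ from below by rationals. The result of \cite{CN04}, applied to the reduced source, gives key rate $x(\cE)-\rho(\cM)$ at communication rates $\rho$. This proves sufficiency. It also shows that the inequalities force $x(\cE)-\rho(\cM)\le\kappa$.

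For necessity, order the edges, let $\xi_e$ be the $n$ bits on $e$, and put $x_e=\frac1nI(\bW;\xi_e\mid\xi_{e'}:e'<e)$. Then $nx(\cE)=H(\bW)$. The variable $X_{B^c}^n$ consists of the $\xi_e$ with $e\notin\cE[B]$. As the $\xi_e$ are independent, further conditioning on $X_{B^c}^n$ cannot decrease the terms with $e\in\cE[B]$. Hence $nx(\cE[B])\le H(\bW|X_{B^c}^n)$. By \eqref{eq:fano} and the first paragraph, any limit point of $(x,\rho)$ is a feasible pair with $\rho\le R$.
\end{IEEEproof}

The region of a PIN model is thus an upward-closed polyhedron, so that
\begin{equation}
\cR=\{R:\ a\cdot R\ge g(a)\text{ for all }a\in\R_+^m\}. \label{eq:dual}
\end{equation}
Replacing each edge by $N$ copies multiplies $\kappa$ and $\cR$ by $N$, and does not change $\alpha_L$. Since $\kappa$ is a positive rational, we assume from now on that it is a positive integer in every PIN model.

For graphs, the lemma can be put in terms of the tree-packing protocol of \cite{NN10}; see also \cite[Proposition~3.2]{CMKZ17}. The \emph{load vector} $\ell(T)$ of a spanning tree $T$ has entries $\ell_i(T)=\deg_T(i)-1$, which add up to $m-2$. If each terminal $i$ announces the $\ell_i(T)$ sums of one of its bits in $T$ with each of its other bits in $T$, the terminals obtain one SK bit. A \emph{packing} is a family of weights $\eta_T\ge0$ with $\sum_T\eta_T=\kappa$ and $\sum_{T\ni e}\eta_T\le1$ for every edge $e$.

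\begin{lemma}\label{lem:trees}
For a PIN model on a graph, $R\in\cR$ iff $R\ge\sum_T\eta_T\,\ell(T)$ for some packing $\eta$.
\end{lemma}
\begin{IEEEproof}
Sufficiency follows from the protocol just described. For necessity, the feasible pairs form a rational polytope, so it is enough to treat a rational pair $(x,\rho)$. Choose $N$ with $Nx$ and $N\rho$ integral, and take $Nx_e$ copies of each edge $e$. Put $d_1=N(\rho_1+\kappa)$ and $d_i=N\rho_i$ for $i>1$.

By \eqref{eq:feas}, each set $B$ contains at most $d(B)$ edges of this multigraph, with equality for $B=\cM$. This is Hakimi's condition for an orientation with out-degrees $d_i$ to exist \cite[Ch.~61]{Sch03}. In such an orientation, $d(B)-Nx(\cE[B])\ge N\kappa$ arcs leave each proper subset $B$ containing terminal $1$. By Edmonds' branching theorem \cite[Ch.~53]{Sch03}, there are then $N\kappa$ arc-disjoint spanning arborescences rooted at $1$. In an arborescence $T$, terminal $i>1$ has out-degree $\ell_i(T)$, and terminal $1$ has out-degree $\ell_1(T)+1$. Giving each arborescence weight $1/N$ yields a packing with load at most $\rho$.
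\end{IEEEproof}

For the complete graph studied in \cite{MK14}, we have $\kappa=m/2$, and every packing uses every edge fully. So $\cR=\{R:R_i\ge(m-2)/2\text{ for all }i\}$, and $\alpha_1=1$. The graphs we construct below will instead have a terminal of degree one. Such a graph has $\kappa=1$, and its packings are just the probability distributions on spanning trees.

\section{The Gap for Partial Sum Rates}\label{sec:partial}

Our first result gives the exact worst-case value of $\alpha_1$.

\begin{theorem}\label{th:partial}
For every $t\ge2$, the supremum of $\alpha_1$ over all PIN models with edges of size at most $t$ equals $\max\{2,t-1\}$.
\end{theorem}

For the upper bound, we find a single achievable vector that is nearly optimal for all the nested sets $B_j=\{j+1,\ldots,m\}$ at once. We obtain it from a greedy basis of a matroid that Whiteley \cite{Wh89} studied in scene analysis.

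An \emph{incidence} is a pair $(e,v)$ with $v\in e\in\cE$. For a set $Y$ of incidences, let $E(Y)$ and $V(Y)$ be the sets of edges and terminals occurring in it, and put
$$
\beta(Y)=|E(Y)|+\kappa\,(|V(Y)|-1).
$$
Call $Y$ \emph{independent} if $|Y'|\le\beta(Y')$ for all non-empty $Y'\subseteq Y$. The function $\beta$ is integer-valued, non-decreasing, submodular, and positive on non-empty sets. By a theorem of Edmonds \cite{Ed70}, the independent sets therefore form a matroid, with
\begin{equation}
\rank(Y)=\min\Bigl\{|Y_0|+\sum_{k\ge1}\beta(Y_k)\Bigr\}. \label{eq:rank}
\end{equation}
The minimum is over partitions of $Y$ into a possibly empty set $Y_0$ and any number of non-empty sets $Y_1,Y_2,\ldots$.

For $1\le j\le m$, let $I_j$ be the set of incidences $(e,v)$ with $v\le j$, and define
$$
D_j=|\cE_{[j]}|+\kappa(j-1)-\rank(I_j),\qquad
\Psi_j=\sum_{v>j}\bigl(\kappa-|\cE_v\cap\cE_{[j]}|\bigr)^+ .
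$$
Order the edges so that $\min e$ is non-decreasing, with the edges containing terminal $1$ listed from largest to smallest. Let $\cE^*$ consist of the first $\kappa$ edges. By \eqref{eq:feas2}, $|\cE_v|\ge\kappa$ for all $v$, so $\cE^*\subseteq\cE_1$. Set
$$
D_0=0,\qquad \Psi_0=\kappa(m-1)-\sum_{e\in\cE^*}(|e|-1).
$$
All the $D_j$ and $\Psi_j$ are non-negative. In the next two lemmas, edges have size at most $t$.

\begin{lemma}\label{lem:lower}
We have $D_m=0$, and $f(B_j)\ge D_j+\Psi_j/(t-1)$ for $0\le j<m$.
\end{lemma}

The term $D_j$ on its own corresponds to the bound of \cite[Theorem~4.1]{CMKZ17}.

\begin{IEEEproof}
Let $(x,\rho)$ be a feasible pair, and let $1\le j\le m$. Take a partition attaining the minimum in \eqref{eq:rank} for $I_j$. Merging two parts $Y_k,Y_{k'}$ with $k,k'\ge1$ that share a terminal does not increase the sum. We may thus assume that the sets $V(Y_k)$, $k\ge1$, are disjoint. Add singletons to them to obtain a partition $\cP$ of $[j]$.

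Consider $S\in\cP$ and $e\in\cE_S$. Either $S=V(Y_k)$ and $e\in E(Y_k)$ for some $k\ge1$, or $Y_0$ contains an incidence $(e,v)$ with $v\in S$. Hence $\rank(I_j)\ge\sum_{S\in\cP}\bigl(|\cE_S|+\kappa(|S|-1)\bigr)$, and so
$$
D_j\le|\cE_{[j]}|-\kappa-\sum_{S\in\cP}(|\cE_S|-\kappa)\le x(\cE_{[j]})-\kappa-\sum_{S\in\cP}\bigl(x(\cE_S)-\kappa\bigr).
$$
The second inequality holds because $x_e\le1$ and each $x_e$ has a non-positive coefficient on the right. Using \eqref{eq:feas} and \eqref{eq:feas2}, we get
\begin{equation}
\rho(B_j)=\rho(\cM)-\sum_{S\in\cP}\rho(S)\ge x(\cE[B_j])+D_j. \label{eq:lowD}
\end{equation}
For $j=m$, this gives $D_m=0$.

For $1\le j<m$, let $Z$ be the set of $v>j$ with $|\cE_v\cap\cE_{[j]}|<\kappa$. Then
$$
x(\cE[Z])\le\rho(Z)\le\sum_{v\in Z}\bigl(x(\cE_v)-\kappa\bigr)\le\sum_{e\in\cE[B_j]}|e\cap Z|\,x_e-\Psi_j .
$$
Since $|e\cap Z|=t$ is possible only when $e\subseteq Z$, it follows that $\Psi_j\le(t-1)\,x(\cE[B_j])$. Together with \eqref{eq:lowD} and Lemma~\ref{lem:lp}, this proves the bound for $j\ge1$.

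For $j=0$, summing \eqref{eq:feas2} over singletons gives $\sum_e(|e|-1)x_e\ge\kappa(m-1)$. As $x(\cE_1)\ge\kappa$, we can choose $0\le y\le x$ supported on $\cE_1$ with $y(\cE)=\kappa$. By the choice of $\cE^*$, we have $\sum_e(|e|-1)y_e\le\sum_{e\in\cE^*}(|e|-1)$. Therefore
$(t-1)\rho(\cM)=(t-1)\sum_e(x_e-y_e)\ge\sum_e(|e|-1)(x_e-y_e)\ge\Psi_0$.
\end{IEEEproof}

\begin{lemma}\label{lem:greedy}
There is a vector $\rho\in\cR$ such that $\rho(B_j)\le2D_j+\Psi_j$ for all $0\le j<m$.
\end{lemma}
\begin{IEEEproof}
Scan the incidences $(e,v)$ in increasing order of $v$ and, for each $v$, in the order of the edges. Keep an incidence whenever the kept set remains independent. The kept incidences in $I_j$ then form a basis of $I_j$. We make two observations.
\begin{itemize}
\item[(i)] The first incidence $(e,\min e)$ of each edge is kept. Indeed, a single incidence is independent, and a new edge raises $\beta$ by at least $1$.
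\item[(ii)] The first $\kappa$ incidences at each terminal are kept. Indeed, incidences at a single terminal are independent, and a new terminal raises $\beta$ by at least $\kappa$.
\end{itemize}
Call a kept incidence \emph{extra} if it is not the first incidence of its edge. By (i), for $j\ge1$ there are $\kappa(j-1)-D_j$ extra incidences in $I_j$. Since $D_m=0$, there are $\kappa(m-1)$ in all, and $\kappa(m-j)+D_j$ of them are at terminals of $B_j$.

Put $x_e=1$ if $e$ has an extra incidence, and $x_e=0$ otherwise. Let $Y$ be the set of kept incidences of the edges with $x_e=1$. Define $\rho_v$ so that $Y$ has $\rho_v+\kappa$ incidences at $v$. From $|Y|=x(\cE)+\kappa(m-1)$ we get $\rho(\cM)=x(\cE)-\kappa$. By independence, $Y$ has at most $x(\cE_S)+\kappa(|S|-1)$ incidences at the terminals of any non-empty set $S$. This is \eqref{eq:feas2}. So $(x,\rho)$ is feasible, and $\rho\in\cR$.

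Let $j\ge1$. Counting first and extra incidences gives $\rho(B_j)=x(\cE[B_j])+D_j$. The edges of $\cE_{[j]}$ come first in our order. So by (ii), each $v>j$ has at least $\min\{\kappa,|\cE_v\cap\cE_{[j]}|\}$ extra incidences on these edges. This leaves at most $D_j+\Psi_j$ extra incidences on the edges of $\cE[B_j]$. Hence $x(\cE[B_j])\le D_j+\Psi_j$, as required.

Finally, by (ii), every incidence of every edge in $\cE^*$ is kept. This leaves $\Psi_0$ extra incidences for the other edges. So $x(\cE)\le\kappa+\Psi_0$, that is, $\rho(\cM)\le\Psi_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:partial}]
Let $\gamma=\max\{2,t-1\}$. We prove the upper bound and then give two families of examples.

\emph{Part I: $\alpha_1\le\gamma$.}
Let $R\in\cQ_1$ and $a\in\R_+^m$. Relabel the terminals so that $a_1\le\cdots\le a_m$, and put $a_0=0$. By Lemmas~\ref{lem:lower} and \ref{lem:greedy}, some $\rho\in\cR$ satisfies $\rho(B_j)\le\gamma f(B_j)\le\gamma R(B_j)$ for all $0\le j<m$. Hence
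$$
g(a)\le a\cdot\rho=\sum_{j=0}^{m-1}(a_{j+1}-a_j)\,\rho(B_j)\le\gamma\,a\cdot R .
$$
By \eqref{eq:dual}, $\gamma R\in\cR$.

\emph{Part II: Graphs with $\alpha_1\to2$.}
Take terminals $u_1,\ldots,u_s$, $z_0,z_1,\ldots,z_s$ and $v$. Join the $u_i$ in a clique, and add the edge $z_0z_1$ and the edges $u_iz_i$ and $vz_i$ for $1\le i\le s$. Let $R_{u_i}=1$, $R_v=0$ and $R_{z_i}=m$.

We claim that $R\in\cQ_1$. If $B$ contains some $z_i$, then $R(B)$ exceeds the total load of any tree. Otherwise, suppose that $B$ contains $k$ of the $u_i$. Take the edge $z_0z_1$, all edges $u_iz_i$, and a path through the $u_i$ outside $B$. This forest on $\cM\setminus\{v\}$ has at most $k+1$ components. Join $v$ to each of them by one edge. In the resulting tree, the $u_i$ in $B$ have load $0$, and $v$ has load at most $k$. Thus $f(B)\le k=R(B)$, proving the claim.

Now let $a_{u_i}=1$, $a_v=2$ and $a_{z_i}=0$. For any spanning tree $T$,
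\begin{equation}
a\cdot\ell(T)=\sum_{ij\in T}(a_i+a_j)-a(\cM). \label{eq:mst}
\end{equation}
Apart from $z_0z_1$, the tree has $2s$ edges. At most $s$ of them have weight $a_i+a_j=1$, and the rest have weight $2$. So $g(a)\ge3s-(s+2)=2s-2$, whereas $a\cdot R=s$. Hence $\alpha_1\ge2-2/s$.

\emph{Part III: Hypergraphs with $\alpha_1\to t-1$, for $t\ge3$.}
Take terminals $c,v,z$ and $s$ further disjoint sets $U_1,\ldots,U_s$ of $t-1$ terminals each. The edges are the sets $U_k\cup\{v\}$ and the pairs $\{c,i\}$ for all $i\ne c$. Here $\kappa=1$, since $z$ sees a single bit and the star at $c$ is a spanning tree. Using this star, only $c$ speaks. Alternatively, the bit of $z$ can be passed under one-time pads from $c$ to $v$, and from $v$ to each $U_k$, at total rate $s+1$. Consequently, the vector $R$ with $R_c=s+1$ and all other entries $0$ lies in $\cQ_1$.

Suppose that $(x,\rho)$ is feasible and $\rho\le\alpha R$. Then \eqref{eq:feas} with $B=\cM\setminus\{c\}$ gives $x=0$ on the edges $U_k\cup\{v\}$. Now \eqref{eq:feas2} gives $x=1$ on the star. So $\rho_c=m-2$, and $\alpha_1\ge(s(t-1)+1)/(s+1)$. Letting $s\to\infty$ in Parts II and III completes the proof.
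\end{IEEEproof}

With $s=3$, Part~II gives a graph on eight terminals whose region is not of Slepian--Wolf form. Outside the class of PIN models, two terminals are enough to make the gap arbitrarily large.

\begin{proposition}\label{prop:two}
Let $Y_0,Y_1$ be uniform on $\{0,1\}^N$ and let $J$ be a uniform bit, all independent. The source $X_1=(Y_0,Y_1)$, $X_2=(J,Y_J)$ has $\alpha_L\ge N/L$ for every $L\ge1$.
\end{proposition}
\begin{IEEEproof}
Here $\kappa=I(X_1;X_2)=N$. Announcing $Y_0\oplus Y_1$ shows that $(N,0)\in\cR$, and announcing $J$ shows that $(0,1)\in\cR$. For $a\in\{0,\ldots,L\}^2$, we thus have $g(a)\le\min\{Na_1,a_2\}\le La_1$. So $(L,0)\in\cQ_L$, and it remains to show that $(R_1,0)\in\cR$ implies $R_1\ge N$.

Let $Q$ be an independent uniform index in $[n]$. Put $U=(\bW,X_\cM^{Q-1},Q)$, and identify $X_\cM$ with the $Q$th source sample. The chain rule gives
$$
nI(U;X_1,X_2)=H(\bW),\qquad nI(U;X_2)\ge I(\bW;X_2^n),\qquad nI(J;U,X_1)\le I(J^n;\bW|X_1^n).
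$$
By \eqref{eq:fano}, the following hold up to $o(1)$ terms:
$$
I(U;X_1|X_2)\le R_1,\qquad I(U;X_2)\ge N,\qquad I(J;U,X_1)=0 .
$$
By the support lemma \cite{CK11} and compactness, some $U$ satisfies them exactly. The third condition gives $I(U;X_2)=\frac12I(U;Y_0)+\frac12I(U;Y_1)$. The second then forces $U$ to determine $X_1$, and the first yields $R_1\ge H(X_1|X_2)=N$.
\end{IEEEproof}

\section{The Gap for Weighted Sum Rates on Graphs}\label{sec:weighted}

From here on, we consider only PIN models on graphs. Let $\alpha_L^*$ be the supremum of $\alpha_L$ over all of them, so that $\alpha_1^*=2$ by Theorem~\ref{th:partial}.

\begin{theorem}\label{th:weighted}
For all integers $L,d\ge1$ and all real $\lambda>1$,
\begin{equation}
\frac{(d+1)2^d}{d\,2^d+L}\ \le\ \alpha_L^*\ \le\ \Bigl(1+\frac{\lambda-1}{L}\Bigr)\frac{\log\lambda}{\log\frac{\lambda+1}{2}} . \label{eq:both}
\end{equation}
Hence, as $L\to\infty$,
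$$
\alpha_L^*=1+\frac1{\log L}+O\Bigl(\frac{\log\log L}{(\log L)^2}\Bigr).
$$
\end{theorem}

For the upper bound, we cut an arbitrary weight vector into slices at geometrically spaced thresholds, and round each slice to $L$ levels. The thresholds are shifted at random, a device familiar from approximation algorithms (see, e.g., \cite{GK98}). The main task is to control how much of $g$ is lost by slicing. For this we express $g$ as an integral.

For $\cC\subseteq\cE$, let $r(\cC)$ be the largest size of a union of $\kappa$ forests in $\cC$. By the matroid union theorem \cite[Ch.~42]{Sch03}, $r$ is a matroid rank function, and $r(\cC)=\min_{\cC'\subseteq\cC}\bigl(|\cC\setminus\cC'|+\kappa\,r_0(\cC')\bigr)$, where $r_0$ is the graphic rank. For $A\ne\emptyset$ and $\cC\subseteq\cE[A]$, put
$$
\df(A,\cC)=\kappa(|A|-1)-r(\cC)\ \ge0 .
$$
Let $Z\subsetneq A$, and let $d_v$ be the degree of $v$ in $\cC$. Deleting the terminals $v\in Z$ with $d_v<\kappa$ removes at most $d_v$ edges for each of them. Since $\df\ge0$ on what remains,
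\begin{equation}
\df(A,\cC)\ge\sum_{v\in Z}(\kappa-d_v)^+ . \label{eq:defa}
\end{equation}
If no edge of $\cC$ lies inside $Z$, then each $v\in Z$ can be attached as a leaf to $\min\{\kappa,d_v\}$ out of any $\kappa$ forests on $A\setminus Z$. In that case,
\begin{equation}
\df(A,\cC)\le\df\bigl(A\setminus Z,\ \cC\cap\cE[A\setminus Z]\bigr)+\sum_{v\in Z}(\kappa-d_v)^+ . \label{eq:defb}
\end{equation}
For $a\in\R_+^m$ with $\min_ia_i=0$, and for $s\ge0$, define
$$
A_s=\{i:a_i\le s\},\qquad \cC_s=\{ij\in\cE:a_i+a_j\le s\},\qquad \Delta_a(s)=\df(A_s,\cC_s).
$$

\begin{lemma}\label{lem:integral}
For $a\in\R_+^m$, the quantity $g(a)+\kappa\,a(\cM)$ is the least weight of a basis of the matroid $r$, when each edge $ij$ has weight $a_i+a_j$. If $\min_ia_i=0$, then $g(a)=\int_0^\infty\Delta_a(s)\,ds$.
\end{lemma}
\begin{IEEEproof}
Given a packing $\eta$, put $y_e=\sum_{T\ni e}\eta_T$. The formula for $r$ shows that $y(\cC)\le r(\cC)$ for all $\cC$. Also $y(\cE)=\kappa(m-1)$, so the bases are the unions of $\kappa$ disjoint spanning trees, and each basis is itself a packing. With $\cC_s$ defined as above, \eqref{eq:mst} gives
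$$
\sum_T\eta_T\,a\cdot\ell(T)+\kappa\,a(\cM)=\int_0^\infty\bigl(\kappa(m-1)-y(\cC_s)\bigr)ds\ \ge\int_0^\infty\bigl(\kappa(m-1)-r(\cC_s)\bigr)ds,
$$
with equality for a greedy basis. The first claim follows from Lemma~\ref{lem:trees}. For the second, substitute $a(\cM)=\int_0^\infty(m-|A_s|)\,ds$.
\end{IEEEproof}

\begin{lemma}\label{lem:slice}
Let $a\in\R_+^m$ with $\min_ia_i=0$. Fix $\theta>0$ and $\lambda>1$. For $k\in\mathbb{Z}$, put $\tau_k=\theta\lambda^k$ and $b_i^{(k)}=\min\{(a_i-\tau_k)^+,\ \tau_{k+1}-\tau_k\}$. Then $\sum_kb^{(k)}=a$, and
$$
\sum_kg(b^{(k)})\ \ge\ \sum_k\int_{2\tau_k}^{\tau_k+\tau_{k+1}}\Delta_a(s)\,ds .
$$
\end{lemma}
\begin{IEEEproof}
The first claim is a telescoping sum. For the second, let $\psi_v(u)=(\kappa-d_v(u))^+$, where $d_v(u)$ counts the edges at $v$ whose other end is in $A_u$. Fix $k$, and write $\tau=\tau_k$, $\sigma=\tau_{k+1}$ and $b=b^{(k)}$. Note that $\min_ib_i=0$. The sets $A_s$ and $\cC_s$ below always refer to $a$.

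Let $\tau\le s<\sigma$. Then $\{i:b_i\le s-\tau\}=A_s$, and $a_i\le b_i+\tau$ on this set. So every edge with $b_i+b_j\le s-\tau$ belongs to $\cC_{s+\tau}\cap\cE[A_s]$. No edge of $\cC_{s+\tau}$ lies inside $Z=A_{s+\tau}\setminus A_s$, because $2s\ge s+\tau$. Thus \eqref{eq:defb}, applied to $(A_{s+\tau},\cC_{s+\tau})$, gives
\begin{equation}
\Delta_b(s-\tau)\ge\Delta_a(s+\tau)-\sum_{v:\ s<a_v\le s+\tau}\psi_v(s+\tau-a_v). \label{eq:first}
\end{equation}
Next, let $\tau\le u<\sigma$. If $a_v>\sigma$, then $b_v=\sigma-\tau$, and the edges $vi$ with $b_v+b_i\le\sigma+u-2\tau$ are exactly those with $i\in A_u$. So \eqref{eq:defa} gives
\begin{equation}
\Delta_b(\sigma+u-2\tau)\ge\sum_{v:\ a_v>\sigma}\psi_v(u). \label{eq:second}
\end{equation}
The arguments of $\Delta_b$ in \eqref{eq:first} and \eqref{eq:second} range over disjoint intervals. Integrating both and using Lemma~\ref{lem:integral}, we obtain
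\begin{equation}
g(b^{(k)})\ge\int_{2\tau_k}^{\tau_k+\tau_{k+1}}\Delta_a(s)\,ds+\sum_v\Bigl(\int_{P_{v,k}}\psi_v(u)\,du-\int_{N_{v,k}}\psi_v(u)\,du\Bigr). \label{eq:oneslice}
\end{equation}
Here $N_{v,k}=\{u\in(0,\tau_k):2\tau_k\le a_v+u<\tau_k+\tau_{k+1}\}$, while $P_{v,k}=[\tau_k,\tau_{k+1})$ if $a_v>\tau_{k+1}$, and $P_{v,k}=\emptyset$ otherwise.

Fix $v$. The intervals $[2\tau_k,\tau_k+\tau_{k+1})$ are pairwise disjoint, hence so are the sets $N_{v,k}$. If $u\in N_{v,k}$, then $0<u<\tau_k<a_v$, so $u\in P_{v,k'}$ for some $k'<k$. Therefore
$$
\sum_k\int_{N_{v,k}}\psi_v(u)\,du\le\sum_k\int_{P_{v,k}}\psi_v(u)\,du\le\kappa a_v<\infty .
$$
Summing \eqref{eq:oneslice} over $k$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:weighted}]

\emph{Part I: The upper bound.}
Let $\alpha\ge1$ denote the right-hand side of \eqref{eq:both}, and let $R\in\cQ_L$. By \eqref{eq:dual}, we must show that $g(a)\le\alpha\,a\cdot R$ for all $a\in\R_+^m$. All packings have the same total load, so $g(a+\mu\mathbf1)=g(a)+\mu\,g(\mathbf1)$ for $\mu\ge0$. As $g(\mathbf1)\le\mathbf1\cdot R$, we may assume that $\min_ia_i=0$.

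Round each entry of $b^{(k)}$ up to a multiple of $(\tau_{k+1}-\tau_k)/L$, and call the result $\hat b^{(k)}$. This is a positive multiple of a vector in $\{0,\ldots,L\}^m$, so $\hat b^{(k)}\cdot R\ge g(\hat b^{(k)})\ge g(b^{(k)})$. The $i$th entry can change only if $\tau_k<a_i<\tau_{k+1}$, and then by at most $(\lambda-1)a_i/L$. Lemma~\ref{lem:slice} now gives
$$
\Bigl(1+\frac{\lambda-1}L\Bigr)a\cdot R\ \ge\ \sum_k\hat b^{(k)}\cdot R\ \ge\ \sum_k\int_{2\tau_k}^{(\lambda+1)\tau_k}\Delta_a(s)\,ds .
$$
Choose $\log_\lambda\theta$ uniformly from $[0,1)$. A given $s>0$ lies in one of the intervals of integration with probability $\log_\lambda\frac{\lambda+1}2$. Taking expectations and applying Lemma~\ref{lem:integral}, we get $\alpha\,a\cdot R\ge g(a)$.

\emph{Part II: The lower bound.}
We build a graph in which one bit from one terminal can replace $2^d$ bits from another. Take a terminal $u_w$ for each binary string $w$ of length $|w|\le d$, including the empty string $\emptyset$. Take terminals $y_w$ and $z_w$ for each $w$ of length $d$, and two further terminals $h$ and $z_*$. Let $\overline w$ denote $w$ padded with zeros on the right to length $d$. Define the edge sets
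\begin{align*}
S&=\{u_wz_{\overline w}:|w|\le d\}\cup\{hz_{0^d},\ z_*z_{0^d}\},\\
T_0&=S\cup\{u_{w0}u_{w1}:|w|<d\}\cup\{y_wh:|w|=d\},\\
T_1&=S\cup\{u_wz_{\overline{w1}}:|w|<d\}\cup\{y_wu_w:|w|=d\},
\end{align*}
and let $\cE=T_0\cup T_1$.

The set $S$ consists of disjoint stars centred at the $z_w$. Each of the edges $u_{w0}u_{w1}$ and $u_wz_{\overline{w1}}$ joins the star of $z_{\overline{w1}}$ to that of $z_{\overline w}$. Every non-zero string of length $d$ equals $\overline{w1}$ for exactly one $w$, and $\overline w$ has fewer ones. Hence $T_0$ and $T_1$ are spanning trees. In both trees, the $u_w$ with $w\ne\emptyset$ have load $1$, and the $y_w$ have load $0$. The loads of $(h,u_\emptyset)$ are $(2^d,0)$ in $T_0$ and $(0,1)$ in $T_1$.

Let $R_h=L$ and $R_{u_\emptyset}=R_{y_w}=0$. Let $R_{u_w}=1$ for $w\ne\emptyset$, and give the terminals $z_w$ and $z_*$ rate $m$. Consider any $c\in\{0,\ldots,L\}^m$. If $c_h=0$, then $c\cdot R\ge c\cdot\ell(T_0)$. If $c_h\ge1$, then $Lc_h\ge c_{u_\emptyset}$, so $c\cdot R\ge c\cdot\ell(T_1)$. Thus $R\in\cQ_L$.

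Now put $a_{u_w}=2^{d-|w|}$, $a_h=1$, $a_{y_w}=2^d$ and $a_{z_w}=a_{z_*}=0$. We check that $T_1$ is a minimum spanning tree for the edge weights $a_i+a_j$. An edge $y_wh$ has weight $2^d+1$, the largest in the graph. An edge $u_{w0}u_{w1}$ has weight $2^{d-|w|}$. The path joining its ends in $T_1$ is $u_{w0},z_{\overline w},u_w,z_{\overline{w1}},u_{w1}$, which has no heavier edge. These are all the edges outside $T_1$. By \eqref{eq:mst}, $g(a)=a\cdot\ell(T_1)=(d+1)2^d$. Since $a\cdot R=d\,2^d+L$, the lower bound in \eqref{eq:both} follows.

The asymptotic formula results from taking $d=\lceil\log(L\log L)\rceil$ and $\lambda=L/(\log L)^2$.
\end{IEEEproof}

\section{Universality of the Rate Regions of Graphs}\label{sec:univ}

The regions of graphs are all within a factor of $2$ of Slepian--Wolf form. We now show that their sections nevertheless include, up to scaling, every rational covering polyhedron.

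\begin{theorem}\label{th:univ}
Let $P=\{p\in\R_+^d:Cp\ge c\}$, where $C$ has at least one row, and the entries of $C$ and $c$ are non-negative integers with $\Lambda$ binary digits in all. There exist a simple graph with $m=O(\Lambda)$ terminals and $\kappa=1$, and rates $R_{d+1},\ldots,R_m\in\{0,1,m\}$, such that
$$
\{(R_1,\ldots,R_d):\ (R_1,\ldots,R_m)\in\cR\}=\delta P,\qquad\text{where }\delta=2^{-2\Lambda}.
$$
\end{theorem}

The first part of the proof breaks a linear system into additions, as is usual in universality proofs for other families of polytopes \cite{DO06}, \cite{PW15}. The second part realizes the resulting system by spanning trees.

\begin{IEEEproof}
\emph{Part I: A normal form.}
We use variables taking values in $[0,1]$. A \emph{literal} is a variable $q$ or its complement $\bar q=1-q$. A \emph{clause} requires a sum of at most three literals to be at least $k$, where $k\in\{1,2\}$. The conditions $q=0$, $q=1$ and $q\ge q'$ can each be written as a clause. The equation $q+q'=q''$ is equivalent to the two clauses $q+q'+\bar q''\ge1$ and $\bar q+\bar q'+q''\ge2$.

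Introduce variables $p_1,\ldots,p_d$. Obtain $\delta$ from $1$ by $2\Lambda$ halvings. Compute the entries of $Cp$ and $\delta c$ by doubling and adding, and require that $Cp\ge\delta c$. This takes $O(\Lambda)$ variables and clauses. Finally, add the $d$ \emph{output clauses} $R_i+\bar p_i\ge1$, which say that $p_i\le R_i$.

This system has a solution iff $(R_1,\ldots,R_d)\in\delta P$. Necessity holds because $C\ge0$. For sufficiency, take $p_i=\min\{R_i,2^{-\Lambda}\}$. Then $Cp\ge\delta c$ still holds, since $C$ is integral and the entries of $\delta c$ are at most $2^{-\Lambda}$. All intermediate values lie in $[0,1]$, since each row of $C$ has sum at most $2^\Lambda$.

If a variable $q$ occurs $s\ge2$ times, give each occurrence its own copy $q^1,\ldots,q^s$. Force the copies to be equal by the clauses $q^i+\bar q^{\,i+1}\ge1$, with indices modulo $s$. Now every literal occurs at most twice, and the size is still $O(\Lambda)$.

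\emph{Part II: The graph.}
Take a terminal $o$, and join it to the terminals $1,\ldots,d$ and to a terminal $o'$ of degree one. For each variable $q$, add five terminals that form with $o$ a $6$-cycle
$$
o,\ q_1,\ q_2,\ o_q,\ \bar q_2,\ \bar q_1 .
$$
Call $q_1,q_2$ the \emph{ports} of the literal $q$, and $\bar q_1,\bar q_2$ the ports of $\bar q$. Assign to each occurrence of a literal its own port. The port of the term $R_i$ in an output clause is terminal $i$. For each clause with right-hand side $k$, add $k$ \emph{clients}, each joined to all the ports of that clause. Give rate $0$ to the clients, rate $1$ to the ports on the cycles, and rate $m$ to $o$, $o'$ and the $o_q$.

Suppose that $R\in\cR$. By Lemma~\ref{lem:trees}, some random spanning tree has expected load at most $R$. The clients are then leaves with probability one. Deleting them leaves a spanning tree of the rest of the graph. This tree contains the edges from $o$ to $1,\ldots,d$, and omits exactly one edge of each $6$-cycle.

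Let $q$ be the probability that the omitted edge of its cycle is incident on $q_1$ or $q_2$. Then $\bar q$ is the probability that it is incident on $\bar q_1$ or $\bar q_2$. The load of a port on the cycle is the number of clients attached to it, plus $1$ if the omitted edge is not incident on it. So the expected number of clients attached to such a port is at most the value of its literal. Likewise, the expected number attached to terminal $i\le d$ is at most $R_i$. The $k$ clients of a clause are all attached to ports of that clause, so every clause holds.

Conversely, suppose that the system has a solution. In the cycle of $q$, omit $q_1q_2$ with probability $q$, and omit $\bar q_1\bar q_2$ otherwise. Attach each client to one port of its clause, chosen with probability proportional to the value of the corresponding term. The values in the clause add up to at least $k$, so the expected number of clients at a port is at most its value. This random spanning tree has expected load at most $R$, and so $R\in\cR$.
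\end{IEEEproof}

\begin{corollary}\label{cor:exact}
Let $L(m)$ be the least $L$ such that $\cQ_L=\cR$ for all PIN models on graphs with at most $m$ terminals. Then $2^{\Omega(m)}\le L(m)\le2^{m-1}$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{th:univ} to $P=\{p\in\R_+^2:p_1+2^kp_2\ge1\}$, which takes $O(k)$ terminals. If $\cQ_L=\cR$, then $\delta P$ is defined by finitely many inequalities with coefficient vectors in $\{0,\ldots,L\}^2$. One of these vectors must be a positive multiple of $(1,2^k)$, so $L\ge2^k$.

For the upper bound, cut $\R_+^m$ into closed cones by the hyperplanes $a_i+a_j=a_{i'}+a_{j'}$, where $ij$ and $i'j'$ are non-parallel edges. On each cone, a single greedy basis is optimal, so $g$ is linear there by Lemma~\ref{lem:integral}. In \eqref{eq:dual}, it therefore suffices to let $a$ range over the extreme rays of the cones. Each ray is determined by $m-1$ independent equations, taken from those above and the equations $a_i=0$. Their coefficient vectors are integral and have Euclidean norm at most $2$. By Cramer's rule and Hadamard's inequality, the ray has an integer generator with entries at most $2^{m-1}$.
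\end{IEEEproof}

\section{Concluding Remarks}\label{sec:conc}

The tree-packing protocol in Lemma~\ref{lem:trees} is linear. All our results for graphs therefore hold unchanged in the linear setting of \cite[Section~IV]{MK14}, where the communication and the key must be linear functions of the observations.

Two questions seem natural. The first is to find the analogue of Theorem~\ref{th:weighted} for edges of size $t\ge3$. Our proof uses the minimum-weight-basis formula of Lemma~\ref{lem:integral}, which we have only for graphs. The second concerns sources in which each terminal observes arbitrary linear functions of a uniform vector over a finite field. For PIN models, Theorem~\ref{th:partial} bounds $\alpha_1$ in terms of $m$ alone, while Proposition~\ref{prop:two} rules out such a bound for general sources. We do not know whether one exists for linear sources.

\end{document}
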